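# Removing the Constraints of a Semidefinite Program by a Change of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burer, Monteiro and Zhang showed that a semidefinite program with fixed primal diagonal can be turned, by a rational bijection, into a smooth problem with sign constraints only. For a general program, with $n\times n$ matrices and $m$ equality constraints, their transformation leaves $n$ nonlinear inequalities. We study whether these can be removed, assuming dual strict feasibility and linearly independent constraints.

For generic data with $2\le m<n$, we prove that no rational bijection removes them: the strictly feasible set is not the one-to-one rational image of any open polyhedron. Given a strictly feasible point, however, they can always be removed by an explicit diffeomorphism that uses $n$ square roots and $O(n+m)$ additional arithmetic operations.

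We then drop bijectivity and consider rational reformulations of the standard dual over a polyhedron that, for all linear objectives at once, preserve the optimal value and create no spurious stationary points. The least number of variables in such a reformulation is at most $m+1$. It equals $m$ whenever $m>n$, and it equals $m+1$ for generic data when $2\le m<n$. These upper bounds are existence results, with no bound on the degree.

**Keywords:** semidefinite program, spectrahedron, nonlinear reformulation, Cholesky factorization, rational parametrization.

**AMS subject classification:** 90C22, 90C30, 14P10, 14C30.

## 1 Introduction

A semidefinite program (SDP) asks for the minimum of a linear function over the set where an affine symmetric matrix function is positive semidefinite. Interior-point methods solve such problems accurately, but each Newton step typically involves a large dense linear system. This has prompted a long search for changes of variables that absorb the matrix inequality, so that ordinary gradient methods can be used. The merit of such a change depends on which constraints remain, how many variables are needed, and whether new stationary points appear.

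The most familiar device is factorization. Homer and Peinado [13] and Burer and Monteiro [5] treated the maxcut relaxation through the factors of $X=VV^T$, and Ding and Wright [10] analyze squared-variable formulations of general nonlinear SDPs. Such formulations can have stationary points that are not optimal. In [16], Levin, Kileel and Boumal characterize the smooth parametrizations that preserve stationarity. In another direction, Vanderbei and Benson [20] replaced the matrix inequality by $n$ concave inequalities on the pivots of the matrix.

In [6], Burer, Monteiro and Zhang considered SDPs in which the diagonal of the primal matrix is fixed. They took the diagonal of the Cholesky factor of the dual slack matrix as a new variable. The resulting map is rational, is a diffeomorphism, and leaves only sign constraints. In [7] they extended it to general SDPs by adding $n$ dual variables. The extended map is still rational and bijective, but $n$ nonlinear inequalities remain. This raises the question whether the inequalities come from their particular construction or from semidefinite programming itself.

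We give three results on this question. In all of them the dual is strictly feasible and the $m$ constraint matrices are linearly independent.

1. For generic data with $2\le m<n$, no rational bijection maps an open polyhedron onto the strictly feasible set used in [7] (Theorem 4.5). The map may have any degree and may depend on the data in any way. The theorem allows any number of further inequality constraints in the primal.

2. For all $m$ and $n$, square roots remove the obstruction. Given a strictly feasible point, we construct a diffeomorphism from $\mathbb R^n_{++}\times\mathbb R^m$ onto that same set, at essentially the cost of the original transformation (Theorem 3.1).

3. Suppose that we require a rational map, independent of the objective, that preserves optimal values and creates no spurious stationary points, but need not be bijective. For the standard dual, $m+1$ variables always suffice, and $m$ suffice if $m>n$. For generic data with $2\le m<n$, exactly $m+1$ are needed (Theorem 5.5).

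Thus any two of the properties *rational*, *bijective* and *free of nonlinear constraints* can be achieved for every such SDP, while all three in general cannot.

Several ideas come from earlier work. The proof of Theorem 4.5 is modeled on the pushforward and residue operations for the positive geometries of Arkani-Hamed, Bai and Lam [1], in the Hodge-theoretic form of Brown and Dupont [4]. The lower bound in Theorem 5.5 is a relative of Jelonek's theorem [14] that the nonproperness set of a polynomial map is uniruled. Images of Euclidean space under everywhere defined rational maps have been studied by Fernando and Gamboa [11]. Theorem 3.1 combines the concavity of pivots [20] and the smoothing function of Chen and Harker [8] with a radial rescaling, a device used for conic problems by Renegar [18].

Section 2 fixes the problem and studies its determinantal hypersurface. Section 3 gives two explicit transformations. Section 4 proves the nonexistence of rational bijections, and Section 5 treats the least number of variables. The last section lists the cases left open.

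### 1.1 Notation and terminology

The space of real symmetric $n\times n$ matrices is $\mathcal S^n$. We write $A\succ0$ and $A\succeq0$ for positive definiteness and semidefiniteness, and $\operatorname{Diag}(z)$ for the diagonal matrix with diagonal $z$. The positive reals are $\mathbb R_{++}$, and $\mathbb P^m$ is complex projective space. Closure, boundary and convex hull are denoted by $\operatorname{cl}$, $\partial$ and $\operatorname{conv}$.

An *open polyhedron* is a nonempty subset of $\mathbb R^N$ defined by finitely many strict affine inequalities, possibly none. A map on such a set is *rational* if its coordinates are quotients of real polynomials whose denominators do not vanish on the set. A *submersion* is a smooth map whose derivative is onto at every point. A variety is *uniruled* if it is covered by rational curves. We use the basic theory of semialgebraic sets as found in [2].

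## 2 The SDP Problem and Preliminary Results

This section states the problem, recalls the Cholesky transformation, and defines what we mean by a reformulation. It ends with the differential form on which both impossibility results rest.

### 2.1 The SDP problem and our assumptions

Let $C,A_1,\dots,A_m\in\mathcal S^n$, and put $S(y)=\sum_{k=1}^m y_kA_k-C$. The dual of a standard form SDP minimizes $b^Ty$ subject to $S(y)\succeq0$. Its strictly feasible set is
$$K=\{y\in\mathbb R^m: S(y)\succ0\}.$$
In [7] the constraint $\operatorname{diag}(X)\ge d$ is added to the primal; it is redundant when $d\le0$. The dual becomes
$$\min\{d^Tz+b^Ty:\ S(y)+\operatorname{Diag}(z)\succeq0,\ z\le0\},\tag{D}$$
with strictly feasible set
$$Q=\{(z,y): S(y)+\operatorname{Diag}(z)\succ0,\ z<0\}.$$
Two assumptions are in force throughout.

**Assumption 1:** The set $K$, or equivalently $Q$, is nonempty.

**Assumption 2:** The matrices $A_1,\dots,A_m$ are linearly independent.

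By Assumption 2, $K$ contains no line. In particular, $\partial K$ has dimension $m-1$.

### 2.2 The Cholesky transformation

Let $W=\{(z,y):S(y)+\operatorname{Diag}(z)\succ0\}$. For $(w,y)\in\mathbb R^n_{++}\times\mathbb R^m$, define recursively
$$L_{ij}=\frac1{w_j}\Big(S_{ij}(y)-\sum_{k<j}L_{ik}L_{jk}\Big)\quad(i>j),\qquad z_i(w,y)=w_i^2+\sum_{j<i}L_{ij}^2-S_{ii}(y).$$

**Theorem 2.1** ([6]; see [7, Theorem 2.1]) *The map $\xi(w,y)=(z(w,y),y)$ is a rational diffeomorphism from $\mathbb R^n_{++}\times\mathbb R^m$ onto $W$. The vector $w$ is the diagonal of the Cholesky factor of $S(y)+\operatorname{Diag}(z(w,y))$.*

Since $Q=W\cap\{z<0\}$, the transformed version of (D) retains the nonlinear constraints $z(w,y)<0$.

### 2.3 Reformulations without spurious stationary points

The map $\xi$ does not depend on the objective, and we require the same of a reformulation. Otherwise one could simply parametrize a segment leading to an optimal solution.

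**Definition 2.2** *A* reformulation *of $K$ in $N$ variables is a smooth map $\Phi$ from an open polyhedron $P\subset\mathbb R^N$ into $\operatorname{cl}K$ such that, for every $b\in\mathbb R^m$:*

*(a) $\inf_P b^T\Phi=\inf_{y\in K}b^Ty$;*

*(b) every stationary point of $b^T\Phi$ is a global minimizer.*

**Proposition 2.3** *A smooth map $\Phi:P\to\operatorname{cl}K$ is a reformulation if and only if it is a submersion and $\operatorname{conv}\Phi(P)=K$. In particular, $N\ge m$.*

**Proof.** By separation, (a) holds for all $b$ exactly when $\operatorname{conv}\Phi(P)$ is dense in $\operatorname{cl}K$. Let $\Phi$ be a reformulation, and suppose that some $b\ne0$ is orthogonal to the range of $\Phi'(u)$. Then $u$ is stationary for both $b$ and $-b$. By (b), $b^T\Phi$ is constant, which contradicts density. So $\Phi$ is a submersion, and $\operatorname{conv}\Phi(P)$ is open. An open convex set that is dense in $\operatorname{cl}K$ equals $K$.

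Conversely, if $\Phi$ is a submersion, then $b^T\Phi$ has no stationary point unless $b=0$. ■

### 2.4 The determinantal hypersurface

Put $A_0=-C$ and $\hat S(\hat y)=\sum_{k=0}^my_kA_k$, where $\hat y=(y_0,y)$.

**Definition 2.4** *The data are* in general position *if the following holds. Whenever $\hat y\in\mathbb C^{m+1}$ and $x,x'\in\mathbb C^n$ are nonzero and $\hat S(\hat y)x=\hat S(\hat y)x'=0$, there is an index $k$ with $x^TA_kx'\neq0$.*

**Lemma 2.5** *All data outside a proper algebraic subset are in general position.*

**Proof.** We count the linear conditions on complex data under which a given triple $(\hat y,x,x')$ violates the definition. After a change of basis, $\hat y=(1,0,\dots,0)$. If $x$ and $x'$ are independent, there are $2n-1$ conditions on $A_0$ and one on each other $A_k$. Such triples, up to scaling, form a family of dimension $m+2n-2$. If $x$ and $x'$ are parallel, there are $n+m$ conditions and the family has dimension $m+n-1$. In both cases the conditions outnumber the parameters. ■

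At a point where $\ker\hat S(\hat y)$ is spanned by $x$, the adjugate of $\hat S(\hat y)$ is a nonzero multiple of $xx^T$. The gradient of $\det\hat S$ is then a nonzero multiple of $(x^TA_kx)_k$. Where the kernel is larger, the gradient vanishes. Hence the data are in general position whenever $\det\hat S=0$ is a smooth projective hypersurface. An example with $m=2$ and $n=3$ is
$$S(y)=\begin{pmatrix}1&y_1&0\\y_1&1&y_2\\0&y_2&2+y_1\end{pmatrix},\qquad \det S(y)=(2+y_1)(1-y_1^2)-y_2^2.\tag1$$

Let $p(y)=\det S(y)$. Let $Z\subset\mathbb P^m$ be the hypersurface $\det\hat S=0$, and put
$$Z^\circ=\{y\in\mathbb C^m:p(y)=0,\ \nabla p(y)\ne0\}.$$
The equation $dp\wedge\eta=dy_1\wedge\dots\wedge dy_m$ defines an $(m-1)$-form $\eta$ on $Z^\circ$, the residue of $dy/p$.

**Lemma 2.6** *Suppose that the data are in general position and $2\le m<n$. Then:*

*(a) $p$ is irreducible, and $Z^\circ$ is a dense Zariski open subset of a smooth projective variety $\tilde Z$ birational to $Z$;*

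*(b) $\eta$ extends to a holomorphic form on $\tilde Z$, and consequently $Z$ is not uniruled;*

*(c) $\partial K\cap Z^\circ$ is Zariski dense in $Z$. Near each of its points $K$ coincides with $\{p>0\}$, and $\eta$ has one strict sign on it with respect to the boundary orientation.*

**Proof.** Define $\tilde Z\subset\mathbb P^m\times\mathbb P^{n-1}$ by the $n$ bilinear equations $f=\hat S(\hat y)x=0$. Their Jacobian matrix is $[A_0x\ \cdots\ A_mx\ \ \hat S(\hat y)]$, and general position says that it has rank $n$ on $\tilde Z$. So $\tilde Z$ is a smooth complete intersection of ample divisors. Its dimension is $m-1\ge1$, and hence it is connected.

The projection $\tilde Z\to Z$ is onto, and its fibers are projective spaces. Since the dimensions agree, $Z$ is irreducible and the general fiber is a point. At such a point the gradient of $\det\hat S$ is nonzero by general position. So $\det\hat S$ is irreducible, and since $n>1$, so is $p$. On $Z^\circ$ the kernel is spanned by a column of the adjugate. This embeds $Z^\circ$ as an open subset of $\tilde Z$ and proves (a).

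Let $\Omega$ and $\Omega'$ be the standard top forms on $\mathbb P^m$ and $\mathbb P^{n-1}$, which are homogeneous of degrees $m+1$ and $n$. Since $n\ge m+1$, the adjunction formula shows that the residue of
$$y_0^{\,n-m-1}\,\Omega\wedge\Omega'/(f_1\cdots f_n)$$
is a holomorphic form on $\tilde Z$.

To compute it, number the coordinates so that $x_n$ is not identically zero on $\tilde Z$, and set $y_0=x_n=1$. The leading minor $p'$ of order $n-1$ of $S(y)$ is nonzero at a general point. Replacing the coordinates $x_1,\dots,x_{n-1}$ by $f_1,\dots,f_{n-1}$ contributes a factor $1/p'$. Where these $n-1$ functions vanish, $f_n=p/p'$. The residue is therefore $\pm\eta$. A smooth projective uniruled variety carries no nonzero holomorphic form of top degree [15, Section IV.1], so (b) follows.

The set $\partial K$ has dimension $m-1$, while the real points of $Z\setminus Z^\circ$ have smaller dimension. This gives the density in (c). At a point of $\partial K\cap Z^\circ$, the matrix $S(y)$ has $n-1$ positive eigenvalues, so locally $K=\{p>0\}$. Thus $\nabla p$ always points inward. Up to one global sign, $\eta$ is the area form divided by $\|\nabla p\|$. ■

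## 3 Two Explicit Transformations

In this section we remove the constraints $z(w,y)<0$ in two ways, for arbitrary $m$ and $n$. Both start from a given point $\xi^0=(z^0,y^0)\in Q$ and pull $W$ toward it along rays. For $\xi=(z,y)$, put
$$\ell_i(\xi)=1-z_i/z^0_i.$$
Then $\ell_i$ is linear in $\xi-\xi^0$, and $Q=\{\xi\in W:\ell_i(\xi)<1\text{ for all }i\}$.

### 3.1 A diffeomorphism that uses square roots

The distance from $\xi^0$ to $\partial W$ along a ray is the solution of an eigenvalue problem. We avoid computing it by using the pivots to detect the approach to $\partial W$. With $\xi=\xi(w,y)$, define
$$\delta=\Big(1+\sum_{i=1}^nw_i^{-2}\Big)^{-1},\qquad g_0=1,\qquad g_i=\tfrac12\Big(g_{i-1}+\ell_i(\xi)+\sqrt{(g_{i-1}-\ell_i(\xi))^2+4\delta^2}\Big),\tag2$$
$$\Phi(w,y)=\xi^0+\frac{\xi-\xi^0}{g_n}.$$

**Theorem 3.1** *The map $\Phi$ is an analytic diffeomorphism from $\mathbb R^n_{++}\times\mathbb R^m$ onto $Q$. Once $z(w,y)$ is known, its evaluation takes $n$ square roots and $O(n+m)$ arithmetic operations.*

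**Proof.** By Theorem 2.1, we may regard $\delta$, $g=g_n$ and $\Phi$ as analytic functions of $\xi\in W$. The pivot $w_i^2$ is the minimum of $x^T(S(y)+\operatorname{Diag}(z))x$ over vectors with $x_i=1$ and $x_j=0$ for $j>i$. It is therefore concave in $\xi$. The harmonic mean is concave and increasing, so $\delta$ is concave. Moreover $0<\delta<1$, and $\delta$ tends to zero at every point of $\partial W$.

Let $G(a,\ell,\delta)$ be the result of the recursion in (2) started from $g_0=a$. This function is positively homogeneous of degree one and continuous for $\delta\ge0$. It satisfies $G(a,\ell,0)=\max\{a,\ell_1,\dots,\ell_n\}$. For $\delta>0$, its partial derivatives in $a$ and $\delta$ are positive.

Fix $h\ne0$. Let $[0,r_W)$ and $[0,r_Q)$ be the intervals of $r\ge0$ on which $\xi^0+rh$ lies in $W$ and in $Q$. Write $\ell(\xi^0+rh)=r\lambda$. With the convention $1/\infty=0$, we have
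$$1/r_Q=\max\{1/r_W,\lambda_1,\dots,\lambda_n\}.$$
On this ray $\Phi=\xi^0+\psi(r)h$, where $\psi(r)=r/g$. By homogeneity,
$$1/\psi(r)=G\big(1/r,\ \lambda,\ \delta(r)/r\big).$$
Concavity gives $r\delta'(r)-\delta(r)\le-\delta(0)<0$. So both $1/r$ and $\delta(r)/r$ have negative derivatives, and $\psi'(r)>0$. As $r\to r_W$ we have $\delta(r)/r\to0$, whether $r_W$ is finite or not. Hence $\psi(r)\to r_Q$. Thus $\psi$ maps $[0,r_W)$ bijectively onto $[0,r_Q)$, and $\Phi$ maps $W$ bijectively onto $Q$.

Finally, the derivative of $\Phi$ with respect to $\xi$ is $g^{-1}\big(I-g^{-1}(\xi-\xi^0)\nabla g^T\big)$. Its determinant is $g^{-(n+m)}$ at $\xi^0$ and $g^{1-(n+m)}\psi'(r)$ elsewhere, and so it never vanishes. ■

It follows that (D) is equivalent to a smooth problem over $\mathbb R^n_{++}\times\mathbb R^m$. By the chain rule, the gradient of the new objective costs $O(n+m)$ operations plus the gradient of $v^Tz(w,y)$ for one vector $v$. The latter is given in [7, Theorem 2.3].

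If the primal is also strictly feasible, each log-barrier function of (D) is strictly convex and has a minimizer. Its composition with $\Phi$ then has exactly one stationary point, which corresponds to the point on the central path. Evaluating this composition takes one more Cholesky factorization with the same sparsity pattern.

### 3.2 A rational map that uses more variables

**Proposition 3.2** *For $u=(u_0,\dots,u_n)\in\mathbb R^{n+1}_{++}$ and $\xi=\xi(w,y)$, put*
$$g=1+u_0+\sum_{i=1}^n\Big(u_i+\frac{\ell_i(\xi)-1}{4u_i}\Big)^2.$$
*Then $(u,w,y)\mapsto\xi^0+(\xi-\xi^0)/g$ is a rational submersion from $\mathbb R^{2n+1}_{++}\times\mathbb R^m$ onto $Q$.*

**Proof.** The $i$-th square is at least $\max\{0,\ell_i-1\}$. Hence $g>\max\{1,\ell_1,\dots,\ell_n\}$, and the image lies in $Q$.

The derivative in $u_0$ spans the multiples of $\xi-\xi^0$. Modulo these, the derivative in $\xi$ is $I/g$. So the map is a submersion.

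Given $\xi'\in Q$, choose $u_0>0$ so small that $\xi=\xi^0+(1+u_0)(\xi'-\xi^0)$ lies in $Q$. The choice $u_i=\frac12\sqrt{1-\ell_i(\xi)}$ makes every square vanish, and the image is $\xi'$. ■

## 4 Nonexistence of a Rational Bijection

We now show that the advantages of the two maps of Section 3 cannot in general be combined. The hypersurfaces bounding $Q$ do not reveal this, since the determinant is affine in each $z_i$ and the other boundary pieces are flat. The obstruction lies in the corner $\{z=0,\ p=0\}$, of codimension $n+1$. We reach it with a property that is preserved both by rational bijections and by passage to the boundary.

### 4.1 Definitions and technical results

For a complex variety $U$, let $H^k_c(U)$ be its compactly supported cohomology with complex coefficients. It carries Deligne's Hodge filtration $F^0\supset F^1\supset\cdots$. We need only the following standard facts; see [9] and [17, Chapters 4–6].

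**Proposition 4.1**

*(a) The filtration is preserved by extension by zero from a Zariski open subset and by pullback under a proper morphism. It is also preserved by the connecting map $H_c^{k-1}(Y)\to H_c^k(U\setminus Y)$ of a closed subvariety $Y\subset U$.*

*(b) If $U$ is the complement of finitely many affine hyperplanes in $\mathbb C^N$, then $F^1H_c^N(U)=0$.*

*(c) Let $V$ be smooth and projective of dimension $N$, let $U\subset V$ be dense and Zariski open, and let $\eta$ be a holomorphic $N$-form on $V$. Integration of $\eta$ over chains with boundary in $V\setminus U$ defines a class in $H^N(V,V\setminus U)=H^N_c(U)$. This class lies in $F^N$.*

Statement (b) is the Poincaré dual of a consequence of Brieskorn's theorem [3]: $H^N(U)$ is spanned by products of logarithmic differentials, and so has type $(N,N)$.

Let $V$ be a smooth irreducible variety of dimension $N$ defined over $\mathbb R$, and let $M\subset V(\mathbb R)$ be an oriented open semialgebraic set. Call a dense Zariski open set $U\subset V$ *adapted* to $M$ if it is defined over $\mathbb R$ and does not meet $\partial M$. In that case $M\cap U$ is a closed oriented submanifold of $U(\mathbb C)$. Integration over it is a linear functional on $H_c^N(U)$.

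**Definition 4.2** *The set $M$ is* logarithmic *if, for some adapted $U$, integration over $M\cap U$ vanishes on $F^1H_c^N(U)$.*

By Proposition 4.1(a), the vanishing persists for every smaller $U$. We may therefore remove proper subvarieties from $V$ at will. By Proposition 4.1(b), every open polyhedron is logarithmic. Open subsets of $\mathbb R^N$ are given the standard orientation.

**Lemma 4.3** *Let $\varphi$ be a rational bijection from an open polyhedron $P$ onto an open set $M\subset\mathbb R^N$. Then $M$ is logarithmic.*

**Proof.** Semialgebraic bijections preserve dimension, so $P\subset\mathbb R^N$. By invariance of domain, $\varphi$ is a homeomorphism. Since $P$ is connected, the Jacobian determinant has the same sign at all points where it is nonzero.

Let $U_0\subset\mathbb C^N$ be the complement of the facet hyperplanes of $P$, the zeros of the denominators of $\varphi$, and the zeros of its Jacobian determinant. The map $\varphi:U_0\to\mathbb C^N$ is dominant and generically finite. Hence there is a dense Zariski open set $U$, defined over $\mathbb R$, such that $\varphi:U'\to U$ is finite, where $U'=U_0\cap\varphi^{-1}(U)$.

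The sets $\partial M$ and $\varphi(P\setminus U_0)$ have dimension less than $N$, so we may take $U$ disjoint from both. Then $\varphi$ maps $P\cap U'$ diffeomorphically onto $M\cap U$. For $\alpha\in F^1H_c^N(U)$ we have $\varphi^*\alpha\in F^1H^N_c(U')$, and so
$$\int_{M\cap U}\alpha=\pm\int_{P\cap U'}\varphi^*\alpha=0.\qquad■$$

**Lemma 4.4** *Let $Y\subset V$ be a smooth irreducible closed hypersurface defined over $\mathbb R$ and disjoint from $M$. Suppose that the closure of $M$ in $V(\mathbb R)$ is a manifold with boundary $\partial M\subset Y(\mathbb R)$. If $M$ is logarithmic in $V$, then $\partial M$, with the boundary orientation, is logarithmic in $Y$.*

**Proof.** Take $U$ as in Definition 4.2 and disjoint from $Y$. Remove from $V$ all irreducible components of $V\setminus U$ other than $Y$. This leaves a variety $V'$ and a dense open subset $Y'\subset Y$ with $U=V'\setminus Y'$.

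Let $\alpha$ be a closed, compactly supported form on $Y'(\mathbb C)$ whose class lies in $F^1H_c^{N-1}(Y')$. Extend it to a compactly supported form $\tilde\alpha$ on $V'(\mathbb C)$ that is closed near $Y'(\mathbb C)$. The connecting map sends the class of $\alpha$ to that of $d\tilde\alpha$, which therefore lies in $F^1H_c^N(U)$. By Stokes' theorem,
$$\int_{\partial M\cap Y'}\alpha=\int_{M\cap U}d\tilde\alpha=0.\qquad■$$

### 4.2 The impossibility theorem

**Theorem 4.5** *Suppose that Assumptions 1 and 2 hold, the data are in general position, and $2\le m<n$. Let $B_1,\dots,B_k\in\mathcal S^n$ be arbitrary, with $k\ge0$. Then no rational bijection maps an open polyhedron onto*
$$Q_k=\Big\{(z,y)\in\mathbb R^k\times\mathbb R^m:\ S(y)+\sum_{i=1}^kz_iB_i\succ0,\ z<0\Big\}.$$
*In particular, this holds for $K$ and for the strictly feasible set $Q$ of (D).*

**Proof.** Suppose that such a bijection exists. By Lemma 4.3, $Q_k$ is logarithmic. For $0\le j\le k$, define $Q_j$ using only $B_1,\dots,B_j$, and let $p_j$ be the determinant of the corresponding matrix. Note that $Q_0=K$.

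Assume that $Q_j$ is logarithmic and $j\ge1$. Put
$$V=\mathbb C^{j+m}\setminus\{z_1\cdots z_{j-1}\,p_j=0\},\qquad Y=V\cap\{z_j=0\}.$$
By Assumption 1, $Y$ is nonempty. The conditions that the matrix be positive definite and that $z_1,\dots,z_{j-1}$ be negative define an open and closed subset of $V(\mathbb R)$. The set $Q_j$ is the part of this subset where $z_j<0$. Its closure in $V(\mathbb R)$ is therefore a manifold with boundary $Q_{j-1}$, and the boundary orientation is the standard one up to a global sign. By Lemma 4.4, $Q_{j-1}$ is logarithmic. Induction shows that $K$ is logarithmic.

Now apply Lemma 4.4 with $V=\mathbb C^m\setminus\{p=0,\ \nabla p=0\}$ and $Y=Z^\circ$. Its hypotheses hold by Lemma 2.6(a) and (c). We obtain a dense Zariski open set $U\subset Z^\circ$ such that integration over $\partial K\cap U$ vanishes on $F^1H_c^{m-1}(U)$.

By Lemma 2.6(b) and Proposition 4.1(c), $\eta$ defines a class in $F^{m-1}H_c^{m-1}(U)$. This class lies in $F^1$ because $m\ge2$. Hence $\int_{\partial K\cap U}\eta=0$. But $\partial K\cap U$ is nonempty and $\eta$ has one strict sign on it, by Lemma 2.6(c). This is a contradiction. ■

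The theorem already applies to the $3\times3$ example (1). It also rules out more generous domains. The interiors of semidefinite and second-order cones are rational one-to-one images of open polyhedra. So no product of such cones and polyhedra can be mapped onto $Q_k$ by a rational bijection either.

## 5 The Least Number of Variables

By Proposition 2.3, a reformulation need not cover the feasible set. For a bounded set, it need only approach the extreme points. We show that this can be done without extra variables when the extreme points have codimension at least two. We then determine when that happens.

### 5.1 A rational map that approaches the extreme points

Throughout this subsection, $N\ge3$ and $\Gamma\subset\mathbb R^N$ is a nonempty bounded open convex set. We assume that $\operatorname{cl}\Gamma$ is defined by finitely many polynomial inequalities $h_j\ge0$, and that its set $T$ of extreme points has dimension at most $N-2$.

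Let $\omega$ be inverse stereographic projection from $\mathbb R^{N-2}$ to the unit sphere of $\mathbb R^{N-1}$. We use the cylindrical coordinates
$$\chi(\theta,v)=(v_1\,\omega(\theta),\ v_2)\in\mathbb R^{N-1}\times\mathbb R,\qquad v_1>0.$$
The map $\chi$ is a rational local diffeomorphism. Define the planar convex sets
$$\Gamma_\theta=\{v:v_1>0,\ \chi(\theta,v)\in\Gamma\},\qquad C_\theta=\{v:v_1\ge3,\ \chi(\theta,v)\in\operatorname{cl}\Gamma\}.$$

**Lemma 5.1** *After an affine change of coordinates, the following statements hold.*

*(a) Every $\Gamma_\theta$ contains $(0,3]\times[-3,3]$.*

*(b) There is a semialgebraic set $T'\subset\{(\theta,v):v\in C_\theta\}$ of dimension $N-2$ such that, for every nonzero polynomial $\Delta_0(\theta)$, the closure of $\chi(T'\cap\{\Delta_0\ne0\})$ contains $T$.*

**Proof.** Partition $T$ into finitely many connected semialgebraic analytic manifolds. Suppose that one of them, $M$, has dimension $e<N-2$. Choose $o\in\Gamma$ outside the affine tangent space of $M$ at some point. The map $(y,t)\mapsto(1-t)y+to$ on $M\times(0,1)$ is an immersion somewhere, and by analyticity it is one on a dense open set. Partition its image in the same way. The pieces of dimension $e+1$ are dense in the image, so their closures cover $M$.

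Repeating this step gives connected analytic manifolds $T_1,\dots,T_r\subset\operatorname{cl}\Gamma$. They are semialgebraic, have dimension $N-2$, and their closures cover $T$.

Lines in $\mathbb R^N$ form a family of dimension $2N-2$. Those meeting some $\operatorname{cl}T_i$ form a family of dimension at most $2N-3$. So a general line through $\Gamma$ misses every $\operatorname{cl}T_i$. We may also require that, for each $i$, the line and one chosen affine tangent space of $T_i$ together span $\mathbb R^N$ affinely.

Take coordinates $(x,a)\in\mathbb R^{N-1}\times\mathbb R$ in which this line is $\{x=0\}$ and $0\in\Gamma$. After rescaling, (a) holds and $\|x\|\ge3$ on each $T_i$. The spanning condition says that $(x,a)\mapsto x/\|x\|$ is a local diffeomorphism at the chosen point of $T_i$. By analyticity it is one on a dense open subset of $T_i$. Thus (b) holds with $T'=\chi^{-1}(\bigcup_iT_i)$. ■

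The Zariski closure of $T'$ may have real points that are infeasible, and a rational map that reached $T'$ directly would tend to reach them too. We eliminate those points by adjoining square roots of the constraints.

**Lemma 5.2** *There are polynomials $\Delta_0(\theta)\ne0$ and $q(\theta,u)$, with $u$ a scalar, and an $\mathbb R^2$-valued function $\tau(\theta,u)$ such that $\Delta_0\tau$ is polynomial and $\Delta_0\,\partial_u\tau$ is divisible by $q^6$. Moreover, whenever $\Delta_0(\theta)\ne0$:*

*(a) every real root $u$ of $q(\theta,\cdot)$ is simple and satisfies $\tau(\theta,u)\in C_\theta$;*

*(b) every $v$ with $(\theta,v)\in T'$ equals $\tau(\theta,u)$ for some positive root $u$.*

**Proof.** Let $\mathbb F=\mathbb R(\theta)$. Since $\dim T'=N-2$, the polynomials vanishing on $T'$ generate an ideal of finite codimension in $\mathbb F[v]$. Let $g_j\in\mathbb F[v]$ run over the functions $h_j\circ\chi$ and $v_1-3$. Adjoin variables $\sigma_j$ with the relations $\sigma_j^2=g_j$, and pass to the reduced quotient.

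The result is a finite reduced algebra over a field of characteristic zero, so it is generated by one element $u_0$. For all but finitely many real $c$, the element $u=1+(u_0+c)^2$ also separates the geometric points of the algebra, and hence also generates it. Write the algebra as $\mathbb F[u]/(q)$, where $q$ is squarefree and has polynomial coefficients. Let $\tau\in\mathbb F[u]^2$ represent $v$.

We are free to change $\tau$ modulo $q$. Suppose that $\partial_u\tau=q^i\beta$ for some $i\ge0$. Since $\partial_uq$ is invertible modulo $q$, we can choose $\zeta$ with $\beta+(i+1)\zeta\,\partial_uq\equiv0\pmod q$. The derivative of $\tau+q^{i+1}\zeta$ is then divisible by $q^{i+1}$. Repeating this gives divisibility by $q^6$.

Choose $\Delta_0$ to clear all denominators in $\tau$, in $\partial_u\tau/q^6$, and in the finitely many identities that describe the reduced quotient and its isomorphism with $\mathbb F[u]/(q)$. Include the leading coefficient and the discriminant of $q$ as factors.

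If $\Delta_0(\theta)\ne0$, a real root $u$ gives real values of the $\sigma_j$. Hence every $g_j$ is nonnegative at $\tau(\theta,u)$, which proves (a). A point of $T'$ extends to a real solution by $\sigma_j=\sqrt{g_j}$. The value of $u$ at that solution is at least $1$, which proves (b). ■

**Proposition 5.3** *There is a rational local diffeomorphism $\Phi:\mathbb R^{N-2}\times\mathbb R^2_{++}\to\Gamma$ whose image has convex hull $\Gamma$.*

**Proof.** For each $\theta$ we map a quadrant to a small rectangle in $\Gamma_\theta$ with thin spikes attached. There is one spike for each positive root of $q(\theta,\cdot)$, and it ends at the corresponding value of $\tau$.

*Choice of parameters.* Put
$$\Delta=\frac{\Delta_0^2}{1+\Delta_0^2},\qquad R=2+\|\theta\|^2+u^2,\qquad \Lambda=1+\max_{(x,a)\in\operatorname{cl}\Gamma}|a|,\qquad \gamma=\frac1{16\Lambda}.$$
On the set $\{\Delta\neq0\}$, let $E(\theta,u)$ be the distance from $\tau(\theta,u)$ to the nonempty compact set $C_\theta$.

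Near a zero of $q$ in this set, the implicit function theorem gives a real root $u(\theta)$, and $|q|$ is comparable to $|u-u(\theta)|$. By Lemma 5.2,
$$E\le\|\tau(\theta,u)-\tau(\theta,u(\theta))\|=O(|q|^7).$$
Consequently the semialgebraic functions
$$E/q^2,\qquad E/q^4,\qquad E/q^6,\qquad (1+u)^2\|\partial_u\tau\|/q^4,$$
taken to be zero where $q=0$, are locally bounded on $\{\Delta\ne0\}$.

The map $(\theta,u)\mapsto(\theta,u,1/\Delta)$ identifies this set with a closed semialgebraic set. On such a set, the supremum of a locally bounded semialgebraic function over the ball of radius $r$ is a finite semialgebraic function of $r$, so it grows at most polynomially. Since $R/\Delta\ge2$, there is an integer $k\ge1$ for which all four functions are at most $\gamma(R/\Delta)^k$.

*The map.* For $\theta\in\mathbb R^{N-2}$ and $u,\varepsilon>0$, define
$$s=R^kq^2+\varepsilon,\qquad t=\frac{\Delta^k}{s^2},\qquad c=\Big(1+\frac1{1+s},\ \frac u{1+u}\Big),\qquad v=\frac{c+t\tau}{1+t},$$
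and put $\Phi(\theta,u,\varepsilon)=\chi(\theta,v)$. The product $\Delta\tau$ has no real poles and vanishes where $\Delta_0=0$. So $\Phi$ is rational on its whole domain.

We may use $(\theta,u,s)$ as coordinates. It then suffices to show that $v\in\Gamma_\theta$ and that $\partial_uv$ and $\partial_sv$ are independent. Where $\Delta(\theta)=0$ we have $v=c$, and both statements are clear.

Suppose that $\Delta(\theta)\ne0$. Write $\tau=\tau^*+e$, with $\tau^*\in C_\theta$ and $\|e\|=E$. The inequality $s>R^kq^2$ and the choice of $k$ give
$$\frac{\Delta^kE}{s^j}\le\gamma\quad(j=1,2,3),\qquad t\,\|\partial_u\tau\|\le\frac{\gamma}{(1+u)^2}.\tag3$$

*Feasibility.* By (3), $\|te\|\le\gamma$. So $c+te\in\Gamma_\theta$ by Lemma 5.1(a). The point $v$ is a strict convex combination of $c+te$ and $\tau^*\in\operatorname{cl}\Gamma_\theta$, and hence lies in $\Gamma_\theta$.

*The Jacobian.* Differentiation gives
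$$(1+t)\,\partial_uv=\frac{(0,1)+e'}{(1+u)^2},\qquad -(1+t)\,\partial_sv=\frac{(1,0)+e''}{(1+s)^2}+\frac{2t}{s(1+t)}\,(\tau^*-c),$$
where
$$e'=(1+u)^2\,t\,\partial_u\tau,\qquad e''=\frac{2t(1+s)^2}{s(1+t)}\,e.$$
By (3), $\|e'\|\le\gamma$ and $\|e''\|\le2\Delta^kE\,(s^{-3}+2s^{-2}+s^{-1})\le8\gamma\le\frac12$.

The first coordinate of $\tau^*-c$ exceeds $1$, and the second is at most $\Lambda$ in absolute value. Thus $(1,0)+e''$ and $\tau^*-c$ both lie in the convex cone $\{\zeta:\zeta_1>0,\ |\zeta_2|\le\Lambda\zeta_1\}$, and so does $-\partial_sv$. For $\zeta$ in this cone,
$$\det\big(\zeta,\ (0,1)+e'\big)\ge\zeta_1(1-\gamma-\Lambda\gamma)>0.$$
So $\Phi$ is a local diffeomorphism.

*The image.* Suppose that $\Delta(\theta)\ne0$ and $u$ is a positive root of $q(\theta,\cdot)$. As $\varepsilon\to0$ we have $t\to\infty$ and $v\to\tau(\theta,u)$. By Lemmas 5.2(b) and 5.1(b), the closure of the image contains $T$. The convex hull of the image is therefore open and dense in $\operatorname{cl}\Gamma=\operatorname{conv}T$, and so it equals $\Gamma$. ■

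### 5.2 The threshold

**Lemma 5.4** *Let $\Gamma\subset\mathbb R^m$ be the nonempty set on which a block diagonal affine symmetric matrix function is positive definite. If every block has order less than $m$, then the extreme points of $\operatorname{cl}\Gamma$ form a set of dimension at most $m-2$.*

**Proof.** Let $Y$ be the real zero set of the squarefree part of the determinant. The points of $Y$ where the gradient of that polynomial vanishes form a set of dimension at most $m-2$. Let $y\in\partial\Gamma$ be any other point. Near $y$, the sets $\partial\Gamma\subset Y$ are both manifolds of dimension $m-1$, so they coincide by invariance of domain.

Some block $S_j(y)$ has a real null vector $x\ne0$. The system $S_j(y')x=0$ has fewer than $m$ equations, so its solutions include a line through $y$. This line lies in $Y$, and therefore in $\partial\Gamma$ near $y$. Thus $y$ is not extreme. ■

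**Theorem 5.5** *Suppose that Assumptions 1 and 2 hold and $m\ge2$. Let $\nu$ be the least number of variables in a rational reformulation of $K$, in the sense of Definition 2.2. Then:*

*(a) $m\le\nu\le m+1$;*

*(b) $\nu=m$ if $m>n$, and more generally if $m\ge3$ and $S$ is block diagonal with all blocks of order less than $m$;*

*(c) $\nu=m+1$ if $m<n$ and the data are in general position.*

*The reformulations that give the upper bounds have two positive variables, and all their other variables are free.*

**Proof.** We first pass to a bounded set. Let
$$K'=\{\hat y:\ y_0>0,\ \hat S(\hat y)\succ0,\ y_0+\operatorname{tr}\hat S(\hat y)=1\}.$$
This is an open convex subset of an affine space of dimension $m$, and it is bounded by Assumption 2. Its closure is defined by the nonnegativity of $y_0$ and of the principal minors of $\hat S$. The map $\hat y\mapsto y/y_0$ is a rational diffeomorphism from $K'$ onto $K$ that sends segments to segments. By Proposition 2.3, it suffices to prove the upper bounds for $K'$.

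The set $K'\times(-1,1)$ has dimension $m+1\ge3$, and the extreme points of its closure form a set of dimension at most $m-1$. Apply Proposition 5.3 to it, and compose with the projection onto $K'$. This gives $\nu\le m+1$. The bound $\nu\ge m$ is part of Proposition 2.3, so (a) holds.

If $m>n$, then $m\ge3$ by Assumption 2. The set $K'$ is defined by the blocks of $\hat S$ and one block of order $1$. So (b) follows from Lemma 5.4 and Proposition 5.3.

To prove (c), suppose that $\Phi:P\to K$ is a rational reformulation with $P\subset\mathbb R^m$. We first show that the exposed points of $\operatorname{cl}K$ are Zariski dense in $Z$. A boundary point that is not extreme lies on a segment in $\partial K$, and hence on a line in $Z$. The union of the lines in $Z$ is Zariski closed. It is a proper subset, because $Z$ is not uniruled by Lemma 2.6(b). Since $\partial K$ is Zariski dense in the irreducible variety $Z$, so are the extreme points. These are limits of exposed points by Straszewicz's theorem [19, Theorem 18.6], and the claim follows.

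By [12], there is a composition $\pi:V\to\mathbb P^m$ of blowups along smooth centers such that $\Phi\circ\pi$ extends to a morphism $\tilde\Phi:V\to\mathbb P^m$. Let $H$ be the union of the facet hyperplanes of $P$ and the hyperplane at infinity. Each component of $\pi^{-1}(H)$ is birational either to $\mathbb P^{m-1}$ or to a projective bundle with fibers of positive dimension. So each component is uniruled and has dimension $m-1$.

Let $y$ be an exposed point, and let $b$ be an objective whose only minimizer over $\operatorname{cl}K$ is $y$. The sublevel sets of this objective are bounded, so Definition 2.2(a) gives points $u_i\in P$ with $\Phi(u_i)\to y$. No limit point of $(u_i)$ in $\mathbb P^m$ lies in $P$, because $\Phi(P)\subset K$ and $y\notin K$. All its limit points therefore lie in $H$. Lifting the sequence to the compact space $V$ shows that $y\in\tilde\Phi(\pi^{-1}(H))$.

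The exposed points are Zariski dense in $Z$, so some component of $\pi^{-1}(H)$ maps onto $Z$. The dimensions agree, so this map is generically finite and $Z$ is uniruled. This contradicts Lemma 2.6(b). ■

**Corollary 5.6** *If $n\ge2$ and $m\ge1$, the set $Q$ has a rational reformulation in $n+m$ variables, two of them positive and the rest free.*

**Proof.** The set $Q$ has dimension $n+m\ge3$ and is defined by one block of order $n$ and $n$ blocks of order $1$. Its coefficient matrices are linearly independent. Theorem 5.5(b) applies. ■

Theorem 5.5(b) also covers the Lovász theta problems tested in [7], since for each of them $m>n$.

## 6 Concluding Remarks

For generic data with $2\le m<n$, the nonlinear inequalities of [7] are forced by the demand that the transformation be both rational and bijective. Giving up either demand removes them, for every SDP satisfying our two assumptions and without increasing the number of variables in (D).

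Two cases are not settled here. When $m=n$, we do not know whether the generic value of $\nu$ is $m$ or $m+1$. The maxcut dual has $m=n$ and $\nu=m$ by Theorem 2.1, but its data are special. When $m\ge n$, we do not know whether a rational bijection exists for generic data, since the holomorphic form of Lemma 2.6 is no longer available.

The maps of Section 3 are cheap to evaluate, but we have neither tested them numerically nor proved a convergence rate for methods based on them. The maps of Section 5 may have very high degree. It would be useful to know how few variables are possible when the cost must remain that of a sparse Cholesky factorization.
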